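\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Floc}{\mathcal{F}_{\mathrm{loc}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\overline{\overline w}_M}
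\newcommand{\wrr}{w^{\mathrm{RR}}}
\newcommand{\wdrr}{w^{\mathrm{DRR}}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}

\title{Ridge Regression is the Order Average of Local SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The output of one-shot distributed SGD (DSGD) depends on two arbitrary choices: how the sample is split among the nodes, and in which order each node reads its share. We determine the estimator that remains when these choices are averaged out, for Gaussian linear regression with arbitrary covariance and dimension. With geometric iterate weights, the average over local orders is distributed ridge regression, and the average over splits as well is ridge regression on the pooled data. These are statements about the estimators themselves: apart from an exponentially decaying truncation term, the squared error is at most a constant times the risk divided by the number of samples being permuted. The penalty is given by the Marchenko--Pastur relation and may be zero or negative. For uniform and tail averaging we obtain full-batch gradient descent with an explicit memory term. The results hold while the degrees of freedom stay below the sample size, and this threshold is sharp.
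\end{abstract}

\section{INTRODUCTION}

One-pass stochastic gradient descent (SGD) and ridge regression (RR) satisfy excess risk bounds of the same shape in overparameterized linear regression \cite{ZouA,TB}. This resemblance is the basis of instance-wise comparisons between implicit and explicit regularization \cite{ZouB,Wu}. Nguyen, Kirst and M\"ucke \cite{NKM} extend the comparison to one-shot distributed learning, where distributed SGD (DSGD) competes with distributed ridge regression (DRR). All these works bound two risks separately and compare the bounds up to constants. They leave open whether the two estimators are related as functions of the data.

The distributed setting suggests a relation. DSGD depends on the split of the data and on the order inside each node. DRR depends only on the split, and RR depends on neither. Since neither choice carries information about the target, we ask:
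\begin{quote}
\emph{Does DSGD become DRR when it is averaged over the local orders, and RR when it is also averaged over the splits?}
\end{quote}

The closest earlier result is due to Neu and Rosasco \cite{NR}. They show that geometrically averaged SGD converges, \emph{in expectation over the data}, to the population ridge solution. Here the data are held fixed. Averages over orders for fixed data are the subject of the noncommutative arithmetic-geometric mean conjecture of Recht and R\'e \cite{RR}. They have been expanded for small stepsizes \cite{Smith,Ben} and studied for reshuffled mini-batches \cite{LSR}. To our knowledge, the order average of a whole pass of single-sample SGD has not been identified in high dimension.

\paragraph{Contributions.}
We answer both parts of the question affirmatively for Gaussian designs (Theorem~\ref{thm:ridge}). The bounds are non-asymptotic and their constants depend on neither the dimension nor the spectrum. The resulting penalty is smaller than the one suggested by \cite{NR}, and it can vanish: the minimum norm interpolator is, approximately, an average of one-pass SGD runs.

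For the uniform and tail averages used in \cite{NKM}, we identify the order average as gradient descent with a memory term (Theorem~\ref{thm:path}). This holds for a number of steps as large as the sample size.

As a consequence, the risks of geometrically averaged DSGD, DRR and RR are linked by Pythagorean identities with leading constant one (Corollary~\ref{cor:pyth}).

\paragraph{Organization.}
Section~\ref{sec:setup} defines the estimators. Section~\ref{sec:main} states and discusses the main results, and Section~\ref{sec:comp} applies them to the risks. All proofs are in the Appendix.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_\bH=\|\bH^{1/2}w\|$. Scalars added to matrices stand for multiples of the identity. We put $[n]=\{1,\dots,n\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. A number $\delta\in(0,1)$ is fixed throughout. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\delta$ and may change from line to line.

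\section{SETUP}\label{sec:setup}

\subsection{Local SGD and ridge regression}

We observe $n$ independent copies of $(x,y)\in\R^d\times\R$, where $y=\langle w^*,x\rangle+\epsilon$. They form the matrix $\bX\in\R^{n\times d}$ and the vector $\bY\in\R^n$. The matrix $\bH=\E[xx^T]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. The risk of an estimator $w$ is
\[ \cR(w):=\E\|w-w^*\|_\bH^2 , \]
which is twice the excess risk used in \cite{NKM}.

The sample is split among $M$ nodes, each holding $N=n/M$ points $(\bX_m,\bY_m)$. Node $m$ computes
\[ w^{(m)}_0=0,\qquad w^{(m)}_t=w^{(m)}_{t-1}+\gamma\big(y^{(m)}_t-\langle w^{(m)}_{t-1},x^{(m)}_t\rangle\big)x^{(m)}_t . \]
Given nonnegative weights $a_0,\dots,a_{N-1}$ with sum one, the DSGD estimator is
\[ \w:=\frac1M\sum_{m=1}^M\sum_{t=0}^{N-1}a_t\,w^{(m)}_t . \]
Uniform averaging has $a_t=1/N$, and tail averaging has $a_t=2/N$ for $t\ge N/2$. \emph{Geometric averaging at level} $\kappa>0$ has $a_t\propto(1+\gamma\kappa)^{-t}$, as in \cite{NR}.

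The pooled and local ridge estimators with penalty $\lambda$ are
\[ \hat w(\lambda):=\bX^T(\bX\bX^T+\lambda)^{-1}\bY,\qquad \hat w_m(\lambda):=\bX_m^T(\bX_m\bX_m^T+\lambda)^{-1}\bY_m . \]
We use these formulas whenever the inverse exists, including for $\lambda\le0$.

\subsection{Order averages}

Let $\Floc$ be the $\sigma$-field of events invariant under permutations of the samples within each node. Let $\cF\subset\Floc$ consist of the events invariant under all permutations. Then $\E[\w\mid\Floc]$ is the average of DSGD over all local orders, and $\E[\w\mid\cF]$ is its average over all splits and orders. Both are functions of the data alone. We have
\[ \E[\w\mid\cF]=\sum_{t=0}^{N-1}a_t\tilde w_t,\qquad \tilde w_t:=\E[w_t^{(1)}\mid\cF], \]
where $\tilde w_t$ is the mean of the $t$-th SGD iterate over all ordered $t$-tuples of distinct samples.

\section{MAIN RESULTS}\label{sec:main}

\begin{definition}
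For $\kappa>0$ and $k=1,2$, let $\df_k(\kappa):=\sum_j\big(\lambda_j/(\lambda_j+\kappa)\big)^k$. The \emph{matched penalty} for $P$ samples and the \emph{reference risk} are
\begin{equation}\label{eq:pen}
\lambda(\kappa,P):=\kappa\big(P-\df_1(\kappa)\big),\qquad
R_\kappa:=\kappa^2\|(\bH+\kappa)^{-1}w^*\|_\bH^2+\sigma^2\,\frac{\df_2(\kappa)}{n},
\end{equation}
where $\sigma^2=\E[\epsilon^2]$.
\end{definition}

\begin{assumption}[Gaussian Model]\label{ass:gauss}
$x\sim\mathcal N(0,\bH)$, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma\ge0$.
\end{assumption}

\begin{assumption}[Level and Stepsize]\label{ass:level}
For a sufficiently small $c_0=c_0(\delta)>0$,
\[ \df_2(\kappa)\le(1-\delta)n,\qquad \frac1{\kappa N}\le\gamma\le\frac{c_0}{\lambda_1+\kappa}. \]
\end{assumption}

If $\lambda(\kappa,n)\ge0$, then $\df_2(\kappa)<\df_1(\kappa)\le n$, so the first condition only asks for a margin. No bound on $\df_1(\kappa)$ is assumed.

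Ridge regression with a negative penalty need not have a finite second moment, so we switch it off on a rare set of designs. Under the two assumptions, Lemma~\ref{lem:event} defines an event $\cE$, determined by $\bX$, $\bH$, $\kappa$ and $\delta$, with
\[ \Pp(\cE)\ge1-Ce^{-cn}. \]
If $\df_2(\kappa)\le(1-\delta)N$, the corresponding event $\cE_m$ for $\bX_m$ has probability at least $1-Ce^{-cN}$. We set
\[ \wrr:=\one_\cE\,\hat w\big(\lambda(\kappa,n)\big),\qquad \wdrr:=\frac1M\sum_{m=1}^M\one_{\cE_m}\hat w_m\big(\lambda(\kappa,N)\big). \]

\subsection{Geometric Averaging}

\begin{theorem}[DSGD Averages to DRR and RR]\label{thm:ridge}
Let Assumptions~\ref{ass:gauss} and~\ref{ass:level} hold, and let $\w$ use geometric averaging at level $\kappa$. With $\varepsilon:=Ce^{-c\gamma\kappa N}\,\E[y^2]$, the following hold.
\begin{itemize}
\item[a)] The average over splits and orders satisfies
\[ \E\big\|\E[\w\mid\cF]-\wrr\big\|_\bH^2\le\frac Cn R_\kappa+\varepsilon . \]
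\item[b)] If $\df_2(\kappa)\le(1-\delta)N$, the average over local orders satisfies
\[ \E\big\|\E[\w\mid\Floc]-\wdrr\big\|_\bH^2\le\frac CN R_\kappa+\varepsilon . \]
\end{itemize}
\end{theorem}

The term $\varepsilon$ comes from cutting off the geometric weights after $N$ steps. It is at most $R_\kappa/n$ once $\gamma\kappa N\ge C\log(2+n\E[y^2]/R_\kappa)$. All the estimators in the theorem then have risk at least $cR_\kappa$ (Appendix~\ref{app:comp}), so the relative errors are $O(1/n)$ and $O(1/N)$.

In fixed dimension, a first-order agreement can be read off from influence functions. The theorem also covers $\df_2\asymp n$, where Hoeffding components of every fixed order contribute to the risk. It covers $\df_1\gtrsim n$ too, where the penalty is far from $n\kappa$.

\subsection{Uniform and Tail Averaging}

For other weights we identify the whole trajectory $(\tilde w_t)$. Let $u_0=0$ and
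\begin{equation}\label{eq:amp}
u_{t+1}=u_t+\frac\gamma n\bX^Tr_t,\qquad
r_t=\bY-\bX u_t+\frac\gamma n\sum_{s=0}^{t-1}\tr\big[\bH(I-\gamma\bH)^{t-1-s}\big]\,r_s .
\end{equation}
Without the last sum, this is full-batch gradient descent.

\begin{theorem}[Order Average of the Trajectory]\label{thm:path}
Let Assumptions~\ref{ass:gauss} and~\ref{ass:level} hold with $\kappa=1/(\gamma N)$. Then
\[ \frac1N\sum_{t=0}^{N-1}\E\|\tilde w_t-\one_\cE u_t\|_\bH^2\le\frac Cn\cdot\frac{\df_2(\kappa)}n\,\E[y^2]. \]
For uniform or tail averaging, the same bound holds for $\E\big\|\E[\w\mid\cF]-\one_\cE\sum_ta_tu_t\big\|_\bH^2$.
\end{theorem}

At this level $\kappa$ we have
\[ \frac{\df_2(\kappa)}n\le\frac1n\sum_j\min\{1,\gamma N\lambda_j\}^2=V_{k^*}(n,M), \]
which is the variance factor in the upper and lower bounds of \cite{NKM}. For bounded signal-to-noise ratio, the error is therefore smaller than their variance term by a factor of order $n$. Applying the theorem on each node, with $N$ in place of $n$, identifies $\E[\w\mid\Floc]$ in the same way.

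\subsection{Sharpness of the Threshold}

The condition on $\df_2(\kappa)$ cannot be extended to $\df_2(\kappa)\ge n$.

\begin{proposition}\label{prop:sharp}
Let Assumption~\ref{ass:gauss} hold with $\bH=I_{4n}$, $w^*=0$ and $\sigma=1$, and let $M=1$. Fix $\gamma,\kappa\in(0,1]$, so that $\df_2(\kappa)/n=4/(1+\kappa)^2\ge1$. For geometric averaging at level $\kappa$, we have $\cR(\E[\w\mid\cF])\to\infty$ as $n\to\infty$. In contrast, $\|\hat w(\lambda(\kappa,n))\|$ is bounded in probability for every $\kappa<1$.
\end{proposition}

\subsection{Discussion}

{\bf Comparison to geometric averaging in expectation.}
The population ridge solution in \cite{NR} corresponds to the penalty $n\kappa$. The same penalty appears if samples are drawn \emph{with} replacement, since the conditional mean of SGD is then gradient descent. Theorem~\ref{thm:ridge} shows that using each sample at most once lowers the penalty by $\kappa\,\df_1(\kappa)$.

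\medskip\noindent
{\bf Comparison to random matrix theory.}
The relation \eqref{eq:pen} is the familiar equation for the effective regularization of ridge regression \cite{HMRT,CM}. In our proof it arises from the terms in which a sample meets itself at consecutive positions of a product. Written as
\[ N\kappa=\lambda(\kappa,N)+\sum_j\frac{\kappa\lambda_j}{\kappa+\lambda_j}, \]
it is a smooth version of the quantity $\lambda+\sum_{j>k}\lambda_j$ that governs the comparison in \cite[Section~4]{NKM}.

\medskip\noindent
{\bf Comparison to message passing and U-statistics.}
The memory term in \eqref{eq:amp} is an Onsager correction, as in approximate message passing \cite{DMM}. For a fixed number of iterations, such corrections are known to cancel backtracking paths \cite{BLM}. Theorem~\ref{thm:path} concerns paths without any repetition, for up to $n$ iterations. Our proof starts from Hoeffding's decomposition \cite{Hoe}. Products of centered rank-one matrices over distinct samples also underlie higher-order influence functions \cite{Robins}, and related U-statistics are used in \cite{KV}. We need their variance with the exact exponential rate, up to orders proportional to $n$.

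\section{COMPARISON OF THE RISKS OF DSGD, DRR AND RR}\label{sec:comp}

Conditional expectations are orthogonal projections. Theorem~\ref{thm:ridge} therefore identifies the gaps between the three risks.

\begin{corollary}[Risk Decomposition]\label{cor:pyth}
In the setting of Theorem~\ref{thm:ridge}~b), suppose $\varepsilon\le R_\kappa/N$. Then
\begin{align*}
\cR(\w)&=\big(1+O(N^{-1/2})\big)\Big(\cR(\wdrr)+\E\|\w-\wdrr\|_\bH^2\Big),\\
\cR(\wdrr)&=\big(1+O(N^{-1/2})\big)\Big(\cR(\wrr)+\E\|\wdrr-\wrr\|_\bH^2\Big).
\end{align*}
Moreover, $\E\big\|\E[\wdrr\mid\cF]-\wrr\big\|_\bH^2\le CR_\kappa/N$.
\end{corollary}

Thus DSGD is DRR plus nearly orthogonal noise caused by the order, and DRR is RR plus nearly orthogonal noise caused by the split. All three estimators use the same $n$ samples. The last assertion is a finite-sample version, in norm, of the asymptotic equivalence between subsample ensembles and ridge regression \cite{LJB,PD}.

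\begin{example}[Interpolation and Negative Penalties]
Let $\bH=I_{2N}$, $\kappa=1$, $\delta=1/4$ and $\gamma=c_0/2$. Then $\df_2(\kappa)=N/2$ and $\lambda(\kappa,N)=0$. Each run diverges in mean square for large $N$, because
\[ \E\|w_t-w^*\|^2=\big(1-2\gamma+\gamma^2(d+2)\big)\E\|w_{t-1}-w^*\|^2+\gamma^2d\sigma^2 . \]
Nevertheless, the average over local orders is within mean squared distance $C\E[y^2]/N$ of $\wdrr$. When all $\cE_m$ occur, $\wdrr$ is the average of the local minimum norm interpolators, the estimator studied in \cite{MRRK}. For $\bH=I_{3N}$, the same choices give the negative penalty $-N/2$.

In general $\df_1(\kappa)\le\tr[\bH]/\kappa\le\gamma N\tr[\bH]$ under Assumption~\ref{ass:level}. Hence the matched penalty is positive whenever $\gamma<1/\tr[\bH]$, as in \cite{NKM}. Zero and negative penalties correspond to larger stepsizes.
\end{example}

\section{Summary}

With geometric weights, DRR and RR are, up to small errors, the successive Rao--Blackwellizations of DSGD. With uniform or tail weights, their role is taken by the recursion \eqref{eq:amp}. The results have two restrictions. They are proved for Gaussian data, and they cover only levels $\kappa\gtrsim\lambda_1/N$, with an additional logarithmic factor needed to make the truncation error negligible.

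\appendix

\section{PROOFS SECTION 3 (ORDER AVERAGES OF DSGD)}

We expand the order average into orthogonal products and sum over time with a generating function. We show that this generating function solves the ridge equations for slightly perturbed labels. We then bound the effect of the perturbation.

\paragraph{Notation.}
Work in an eigenbasis of $\bH$ and treat the noise as coordinate $0$. Each sample is given by $z\sim\mathcal N(0,I_{d+1})$, through $\epsilon=\sigma z(0)$ and $x(j)=\sqrt{\lambda_j}\,z(j)$. Let $Z$ have rows $z_1^T,\dots,z_n^T$, and put
\[ \Lambda=\operatorname{diag}(0,\lambda_1,\dots,\lambda_d),\qquad \theta=(\sigma,\bH^{1/2}w^*),\qquad \psi(w)=\theta-(0,\bH^{1/2}w),\qquad \Delta_i=z_iz_i^T-I. \]
Then $\|\theta\|^2=\E[y^2]$, $\bY=Z\theta$ and $G:=\bX\bX^T=Z\Lambda Z^T$. Also,
\[ \|\psi(w)-\psi(w')\|=\|w-w'\|_\bH,\qquad \psi(\bX^T\alpha)=\theta-\Lambda Z^T\alpha . \]
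An SGD step on sample $i$ multiplies $\psi(w)$ by $Q-\gamma\Lambda\Delta_i$, where $Q=I-\gamma\Lambda$.

Vectors and matrices may be complex, and $^T$ does not conjugate. We write $\Lt{v}^2=\E\|v\|^2$, $q=\df_2(\kappa)$ and $V=q/n$. Assumption~\ref{ass:level} gives $n\ge N\ge1/c_0$, so both sizes may be taken large in terms of $\delta$.

We use four standard facts. In them $g,h,W$ have independent standard normal entries, and $W$ is $n\times k$.
\begin{itemize}
\item[(G1)] For real diagonal $B$, $|g^TBg-\tr B|\le C(\|B\|_F\sqrt t+\|B\|t)$ with probability at least $1-2e^{-t}$. By a net argument, $\|WBW^T-\tr B\|\le C(\|B\|_F\sqrt n+\|B\|n)$ with probability at least $1-2e^{-n}$ \cite{Ver}.
\item[(G2)] For $k\le n$, all singular values of $W$ are within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}.
\item[(G3)] (Gordon's inequality, in the form of \cite{TOH}.) For $\alpha,v$ ranging over compact sets and continuous $\phi$,
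\[ \Pp\Big(\min_\alpha\max_v\{\alpha^TWv+\phi(v)\}<t\Big)\le2\,\Pp\Big(\min_\alpha\max_v\{\|\alpha\|g^Tv+\|v\|h^T\alpha+\phi(v)\}\le t\Big). \]
\item[(G4)] A Gaussian polynomial $P$ of degree at most $k$ satisfies $\|P\|_{L^p}\le(p-1)^{k/2}\Lt P$ for $p\ge2$ \cite{Jan}. By Minkowski's inequality this extends to vector-valued $P$.
\end{itemize}

\subsection{Variance of Symmetrized Products}

Let $S$ be a set of $m$ sample indices and let $j\le m$. For a deterministic vector $v$ and deterministic matrices $A_l$, define the \emph{chain} of length $j$ by
\[ [A_j,\dots,A_1;v]_S:=\frac1{(m)_j}\sum_{s_1,\dots,s_j\in S\text{ distinct}}A_j\Delta_{s_j}\cdots A_1\Delta_{s_1}v . \]
The matrix $A_j$ may have any number of rows. The chain of length $0$ is $v$.

\begin{lemma}\label{lem:chain}
Chains of different lengths are orthogonal in $L^2$, and
\[ \E\big\|[A_j,\dots,A_1;v]_S\big\|^2\le\|v\|^2\prod_{l=1}^j\frac{\|A_l\|_F^2+2l\|A_l\|^2}{m-l+1}. \]
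\end{lemma}

\begin{proof}
Products over different index sets are orthogonal, since the $\Delta_i$ are independent and centered. Let $\Psi_j$ be the sum of the $j!$ products with index set $[j]$. The left side above equals $\E\|\Psi_j\|^2/(j!\,(m)_j)$. With $A=A_j$, it therefore suffices to show
\begin{equation}\label{eq:rec}
\E\|\Psi_j\|^2\le j\big(\|A\|_F^2+2j\|A\|^2\big)\,\E\|\Psi_{j-1}\|^2 .
\end{equation}
Write $\Psi_j=\sum_{s=1}^jA\Delta_s\Psi^{(s)}$, where $\Psi^{(s)}$ is the copy of $\Psi_{j-1}$ built from $[j]\setminus\{s\}$. The Gaussian moment formula $\E[\Delta_{ab}\Delta_{a'b'}]=\one_{a=a',b=b'}+\one_{a=b',b=a'}$ gives
\begin{equation}\label{eq:one}
\E\|A\Delta v\|^2=\|A\|_F^2\|v\|^2+\|A\bar v\|^2 .
\end{equation}
So each of the $j$ diagonal terms is at most $(\|A\|_F^2+\|A\|^2)\E\|\Psi_{j-1}\|^2$.

For the cross terms, write $\Delta_s=\sum_\mu\xi_{s\mu}E_\mu$, where $(E_\mu/\sqrt2)_\mu$ is an orthonormal basis of the real symmetric matrices. The $\xi_{s\mu}$ are centered and orthonormal in $L^2$. Fix $s\ne t$ and condition on all other samples. Then $\Psi^{(s)}=\sum_\nu\xi_{t\nu}p_\nu$ and $\Psi^{(t)}=\sum_\mu\xi_{s\mu}p_\mu$, with the same vectors $p_\mu$. The conditional cross term is
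\[ \sum_{\mu,\nu}\langle AE_\mu p_\nu,AE_\nu p_\mu\rangle=\sum_{i,k,l}U_{ikl}\overline{U_{ilk}},\qquad U_{ikl}:=\sum_\mu(AE_\mu)_{ik}\overline{p_\mu(l)} . \]
By Cauchy--Schwarz, its modulus is at most
\[ \sum_{i,k,l}|U_{ikl}|^2=\sum_l\Big\|A\sum_\mu\overline{p_\mu(l)}E_\mu\Big\|_F^2\le2\|A\|^2\sum_\mu\|p_\mu\|^2 . \]
Since $\E\sum_\mu\|p_\mu\|^2=\E\|\Psi_{j-1}\|^2$, adding the $j(j-1)$ cross terms proves \eqref{eq:rec}.
\end{proof}

\subsection{Generating Function of the Order Average}

Expanding the product of $t$ SGD steps and averaging over ordered tuples gives, for $t<N$,
\begin{equation}\label{eq:exp}
\psi(\tilde w_t)=\sum_{j=0}^t(-1)^jF_{j,t},\qquad
F_{j,t}:=\sum_{\substack{k_0,\dots,k_j\ge0\\k_0+\dots+k_j=t-j}}\big[Q^{k_j}\gamma\Lambda,\dots,Q^{k_1}\gamma\Lambda;Q^{k_0}\theta\big]_{[n]} .
\end{equation}
The sum defining $F_{j,t}$ has $\binom tj$ terms. It makes sense for every $t\ge0$ and $j\le n$. Put
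\[ J:=\lfloor\delta n/20\rfloor,\qquad f_t:=\sum_{j=0}^{J+1}(-1)^jF_{j,t}\quad(t\ge0). \]

\begin{lemma}\label{lem:long}
For $t<N$, we have $\Lt{\psi(\tilde w_t)-f_t}^2\le CVe^{-cn}\|\theta\|^2$.
\end{lemma}

\begin{proof}
Since $\gamma\lambda_i\le c_0\lambda_i/(\lambda_i+\kappa)$ and $\|Q\|\le1$, each matrix $Q^k\gamma\Lambda$ has operator norm at most $c_0$ and squared Frobenius norm at most $c_0^2q$. In Lemma~\ref{lem:chain}, the first numerator is thus at most $3c_0^2q$ and the others are at most $3c_0^2n$. Using $(n)_j\ge(n/e)^j$ and $\binom tj\le(en/j)^j$, we get for $j>J+1$
\[ \Lt{F_{j,t}}^2\le V(3ec_0^2)^j(20e/\delta)^{2j}\|\theta\|^2\le V4^{-j}\|\theta\|^2 , \]
provided $c_0$ is small. Now sum over $j$, using orthogonality.
\end{proof}

For complex $\zeta$, define
\[ \beta=\frac1{1+\gamma\zeta},\qquad D=D(\zeta)=\Lambda(\Lambda+\zeta)^{-1},\qquad b=(I-D)\theta,\qquad \lambda(\zeta)=\zeta(n-\tr D). \]
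Let $\Phi_j=[D,\dots,D;b]_{[n]}$ be the chain of length $j$, and let $\Phi_j^{(i)}$ be the same chain on $[n]\setminus\{i\}$. For $0<|\beta|<1$,
\[ \sum_{k\ge0}\beta^{k+1}Q^k\gamma\Lambda=D,\qquad (1-\beta)\sum_{k\ge0}\beta^kQ^k=I-D . \]
Hence $(1-\beta)\sum_t\beta^tF_{j,t}=\Phi_j$, and
\begin{equation}\label{eq:gen}
(1-\beta)\sum_{t\ge0}\beta^tf_t=f(\zeta):=\sum_{j=0}^{J+1}(-1)^j\Phi_j .
\end{equation}

Let $\beta_0=1/(1+\gamma\kappa)$. The punctured disc $0<|\beta|\le\beta_0$ corresponds to
\[ \Omega:=\{\zeta:|1+\gamma\zeta|\ge1+\gamma\kappa\}. \]
For $\zeta\in\Omega$ and $0\le s\le1/\gamma$, we have $\gamma|s+\zeta|=|(1+\gamma\zeta)-(1-\gamma s)|\ge\gamma(s+\kappa)$. Therefore
\begin{equation}\label{eq:dom}
|\zeta|\ge\kappa,\qquad\|D\|\le1,\qquad\|D\|_F^2\le q,\qquad\|b\|\le2\|\theta\|\qquad(\zeta\in\Omega).
\end{equation}
Put $\tau=\sqrt{1-\delta/2}$. For $l\le J+1\le\delta n/10$ and $m\in\{n-1,n\}$,
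\begin{equation}\label{eq:fac}
\frac{q+2l}{m-l+1}\le\frac{1-0.7\delta}{1-0.1\delta}\le\tau^2 .
\end{equation}
This uses only $q\le(1-0.9\delta)n$. When $A_1=D$, the factor $l=1$ in Lemma~\ref{lem:chain} is also at most $CV$. Hence, on $\Omega$,
\begin{equation}\label{eq:phi}
\Lt{\Phi_j},\ \Lt{\Phi_j^{(i)}}\le C\sqrt V\,\tau^j\|b\|\qquad(1\le j\le J+1).
\end{equation}

\subsection{The Ridge Equations}

Fix $\zeta\in\Omega$ and write $f=f(\zeta)$. Define the leave-one-out quantities and the last term of $f$ by
\[ f^{(i)}=\sum_{j=0}^J(-1)^j\Phi_j^{(i)},\qquad \ell_i=z_i^Tf^{(i)},\qquad\eta=(-1)^{J+1}\Phi_{J+1}. \]

\begin{lemma}\label{lem:loo}
We have
\begin{align}
f&=\theta-\frac1{n\zeta}\Lambda Z^T\ell-\frac1\zeta\Lambda\eta,\label{eq:span}\\
Zf&=\Big(1-\frac{\tr D}n\Big)\ell+\rho,\qquad\text{where }\E\|\rho\|^2\le CV\|b\|^2.\label{eq:res}
\end{align}
\end{lemma}

\begin{proof}
Counting tuples gives $\frac1n\sum_i\Phi_j^{(i)}=\Phi_j$ and $\frac1n\sum_iD\Delta_i\Phi_j^{(i)}=\Phi_{j+1}$. Thus
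\[ \frac1nDZ^T\ell=\frac1n\sum_iD(I+\Delta_i)f^{(i)}=D(f-\eta)-(f-b)=(I-D)(\theta-f)-D\eta . \]
Since $(I-D)^{-1}D=\Lambda/\zeta$, this is \eqref{eq:span}.

For \eqref{eq:res}, by symmetry it suffices to prove $\Lt{\rho_1}\le C\sqrt q\,\|b\|/n$. Write $z=z_1$. For $0\le a\le j$, let $T_{a,j}$ be obtained from $\Phi_j^{(1)}$ by inserting $D\Delta_1$ after the leftmost $a$ factors $D\Delta_s$ of each product. Sorting tuples by the position of the index $1$ gives
\[ \Phi_k=\Big(1-\frac kn\Big)\Phi_k^{(1)}+\frac1n\sum_{a=0}^{k-1}T_{a,k-1}. \]
The terms with $a=0$ contribute to $z^Tf$ the amount
\[ -\frac1nz^TD\Delta_1f^{(1)}=-\frac{z^TDz}n\,\ell_1+\frac1nz^TDf^{(1)} . \]
Consequently,
\begin{align*}
\rho_1={}&(-1)^{J+1}z^T\Phi_{J+1}^{(1)}-\frac1n\sum_{k=1}^{J+1}(-1)^kk\,z^T\Phi_k^{(1)}-\frac{z^TDz-\tr D}n\,\ell_1+\frac1nz^TDf^{(1)}\\
&-\frac1n\sum_{j=1}^J(-1)^j\sum_{a=1}^jz^TT_{a,j}.
\end{align*}
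The vector $z$ is independent of all $\Phi_k^{(1)}$. By \eqref{eq:phi}, the first two terms have $L^2$ norm at most $C\sqrt V(\tau^J+1/n)\|b\|$, and $\Lt{f^{(1)}}\le C\|b\|$. For the third term, condition on $f^{(1)}$ and use H\"older's inequality with $\|z^TDz-\tr D\|_{L^4}\le C\sqrt q$. For the fourth, use $\|D\|\le\sqrt q$. Each of these four terms is therefore at most $C\sqrt q\,\|b\|/n$ in $L^2$.

For the double sum, condition on $z$. Then $z^TT_{a,j}$ is a chain of length $j$ on $[n]\setminus\{1\}$. It differs from $\Phi_j^{(1)}$ in two places. First, $A_j=z^TD$, whose Frobenius norm is $\|Dz\|$. Second:
\begin{itemize}
\item if $a<j$, then $A_{j-a}=D\Delta_1D$, whose Frobenius norm is at most $\|Dz\|^2+q$;
\item if $a=j$, then the initial vector is $D\Delta_1b$, whose norm is at most $\|Dz\|\,|z^Tb|+\sqrt q\,\|b\|$.
\end{itemize}
In Lemma~\ref{lem:chain}, a modified matrix $A$ contributes at most $6j\|A\|_F^2/n$. Every other matrix contributes at most $\tau^2$, by \eqref{eq:fac}. Now integrate over $z$, using $\E\|Dz\|^6\le Cq^3$ and $\E|z^Tb|^6\le C\|b\|^6$. In both cases,
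\[ \E|z^TT_{a,j}|^2\le Cj^2\tau^{2j}\Big(\frac{q^3}{n^2}+\frac{q^2}n\Big)\|b\|^2\le Cj^2\tau^{2j}q\,\|b\|^2 . \]
The last term of $\rho_1$ thus has $L^2$ norm at most $Cn^{-1}\sqrt q\,\|b\|\sum_jj^2\tau^j$, as required.
\end{proof}

\subsection{Stability of Ridge Regression}

Let $K(\zeta)=\Lambda Z^T(G+\lambda(\zeta))^{-1}$, so that $\psi(\hat w(\lambda(\zeta)))=\theta-K(\zeta)\bY$.

\begin{lemma}\label{lem:event}
There is an event $\cE$, determined by $\bX,\bH,\kappa,\delta$, with $\Pp(\cE)\ge1-Ce^{-cn}$, on which the following hold. We have $\|ZD(\kappa)\|\le C\sqrt n$. For every $\zeta\in\Omega$, the matrix $G+\lambda(\zeta)$ is invertible and $\|K(\zeta)\|\le C/\sqrt n$.
\end{lemma}

\begin{proof}
\emph{Step 1: large and small eigenvalues.}
In Steps 1 and 2, let $D=D(\kappa)$, with diagonal entries $D_i$. Let $L=\{i\ge1:\lambda_i\ge8\kappa/\delta\}$ and $T=[d]\setminus L$. Subscripts $L,T$ denote restriction to these coordinates, so that $G=G_L+G_T$. We have
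\[ |L|\le(1+\delta/8)^2q\le(1-\delta/2)n,\qquad\|\Lambda_T\|\le C\kappa,\qquad\|\Lambda_T\|_F\le C\kappa\sqrt n . \]
By (G1) and (G2), with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:ev1}
\|ZD\|\le C\sqrt n,\qquad Z_L^TZ_L\succeq cn,\qquad\|G_T-\tr\Lambda_T\|\le Cn\kappa .
\end{equation}
The scalar
\[ \tr\Lambda_T+\lambda(\kappa)=n\kappa-\kappa\sum_{i\in L}D_i+\sum_{i\in T}(\lambda_i+\kappa)D_i^2 \]
has modulus at most $Cn\kappa$. Also, $\|Z_L\|\le2\|ZD\|$ and $\|Z_T\Lambda_T\|\le C\kappa\|ZD\|$. So \eqref{eq:ev1} implies
\begin{equation}\label{eq:up}
\|Z_T\Lambda_T\|\le C\kappa\sqrt n,\qquad\|G_T+\lambda(\kappa)\|\le Cn\kappa,\qquad\|G+\lambda(\kappa)\|\le Cn(\lambda_1+\kappa).
\end{equation}

\emph{Step 2: the lower edge.}
We claim that with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:ev2}
G+\lambda(\kappa)\succeq\delta^2n\kappa/5 .
\end{equation}
Drop coordinate $0$ in this step. For a real unit vector $\alpha$,
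\[ \alpha^TG\alpha\ge\max_{\|v\|\le\kappa\sqrt n}\big\{2\alpha^TZv-v^T\bH^{-1}v\big\}. \]
Apply (G3). With $\epsilon_0=\delta^2/100$, (G1) shows that with probability at least $1-Ce^{-cn}$,
\[ g^TDg\ge\tr D-\epsilon_0n,\qquad\|Dg\|^2\le(1-\delta+\epsilon_0)n,\qquad\big|\|h\|^2-n\big|\le\epsilon_0n . \]
On this event $v=\kappa Dg$ is admissible. Since $\kappa D^2\bH^{-1}=D-D^2$, the auxiliary min-max is at least
\[ \kappa\Big(g^TDg-\|h\|^2+(\|h\|-\|Dg\|)^2\Big)\ge\kappa\Big(\tr D-n-2\epsilon_0n+\frac{(\delta-2\epsilon_0)^2}4n\Big)>-\lambda(\kappa)+\frac{\delta^2n\kappa}5 . \]
This proves the claim. Let $\cE$ be the event on which \eqref{eq:ev1} and \eqref{eq:ev2} hold.

\emph{Step 3: complex levels.}
For $\zeta,\zeta'\in\Omega$, a direct calculation gives
\[ \lambda(\zeta)-\lambda(\zeta')=(\zeta-\zeta')\big(n-\tr[D(\zeta)D(\zeta')]\big). \]
By \eqref{eq:dom}, the trace has modulus at most $(1-\delta)n$. Hence
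\begin{equation}\label{eq:lip}
\delta n|\zeta-\zeta'|\le|\lambda(\zeta)-\lambda(\zeta')|\le2n|\zeta-\zeta'|,\qquad|\operatorname{Im}\lambda(\zeta)|\ge\delta n|\operatorname{Im}\zeta| ,
\end{equation}
where the last bound is the case $\zeta'=\bar\zeta$.

Let $s$ be an eigenvalue of $G$ and put $\omega=|s+\lambda(\zeta)|/n$. We show that $\omega\ge c|\zeta|$ on $\cE$. If $|\zeta|\ge1/\gamma$, then \eqref{eq:up} and \eqref{eq:lip} give, for small $c_0$,
\[ \omega\ge\delta(|\zeta|-\kappa)-C(\lambda_1+\kappa)\ge\delta|\zeta|/2 . \]
If $|\zeta|<1/\gamma$, put $\xi=(|1+\gamma\zeta|-1)/\gamma\ge\kappa$. Since $\operatorname{Re}(1+\gamma\zeta)>0$,
\[ |\zeta-\xi|\le\sqrt2\,|\operatorname{Im}\zeta|\le\sqrt2\,\omega/\delta . \]
On $[\kappa,\infty)$ the function $\lambda(\cdot)$ increases with slope at least $\delta n$. Together with \eqref{eq:ev2}, this gives
\[ c\,\xi\le\frac{s+\lambda(\xi)}n\le\omega+2|\zeta-\xi|\le C\omega . \]
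So $|\zeta|\le\xi+|\zeta-\xi|\le C\omega$ in this case too. As $G$ is real symmetric, $\|(G+\lambda(\zeta))^{-1}\|\le C/(n|\zeta|)$.

\emph{Step 4: the bound on $K$.}
Let $\alpha=(G+\lambda(\zeta))^{-1}v$. The $T$-coordinates of $K(\zeta)v$ are $\Lambda_TZ_T^T\alpha$. By \eqref{eq:up} and $|\zeta|\ge\kappa$, their norm is at most $C\|v\|/\sqrt n$. The $L$-coordinates satisfy
\[ Z_L(\Lambda_LZ_L^T\alpha)=v-(G_T+\lambda(\zeta))\alpha . \]
By \eqref{eq:up} and \eqref{eq:lip}, $\|G_T+\lambda(\zeta)\|\le Cn|\zeta|$, so the right side has norm at most $C\|v\|$. The bound $Z_L^TZ_L\succeq cn$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:key}
For every $\zeta\in\Omega$,
\[ \E\big\|f(\zeta)-\psi\big(\one_\cE\hat w(\lambda(\zeta))\big)\big\|^2\le\frac{CV}n\|b\|^2+CVe^{-cn}\|\theta\|^2 . \]
\end{proposition}

\begin{proof}
Multiply \eqref{eq:span} by $Z$ and compare with \eqref{eq:res}. This gives
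\[ (G+\lambda(\zeta))\frac{\ell}{n\zeta}=\bY-\rho-\frac1\zeta Z\Lambda\eta . \]
Substituting back into \eqref{eq:span}, we find on $\cE$ that
\[ f-\psi(\hat w(\lambda(\zeta)))=K\rho+\zeta^{-1}(KZ-I)\Lambda\eta . \]
We have $\Lambda=D(\kappa)(\Lambda+\kappa)$, and $(\lambda_1+\kappa)/|\zeta|\le c_0/(\gamma\kappa)\le n$. By Lemma~\ref{lem:event}, the right side has norm at most $C\|\rho\|/\sqrt n+Cn\|\eta\|$. By \eqref{eq:res} and \eqref{eq:phi}, its second moment on $\cE$ is at most $CV\|b\|^2/n$.

Off $\cE$, the difference equals $f-\theta=-D\theta+\sum_{j=1}^{J+1}(-1)^j\Phi_j$. Choose $p>2$ with $(p-1)\tau<1$. Since $\Phi_j$ has degree at most $2j$, (G4) and \eqref{eq:phi} give $\|f-\theta\|_{L^p}\le C\sqrt{nV}\|\theta\|$. By H\"older's inequality,
\[ \E\big[\one_{\cE^c}\|f-\theta\|^2\big]\le CnV\|\theta\|^2\,\Pp(\cE^c)^{1-2/p}\le CVe^{-cn}\|\theta\|^2.\qedhere \]
\end{proof}

\subsection{Proofs of the Main Results}

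\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
a) The weights are $a_t=(1-\beta_0)\beta_0^t/(1-\beta_0^N)$, and $\beta_0^N\le\min\{1/2,e^{-\gamma\kappa N/2}\}$. By \eqref{eq:gen},
\[ \sum_{t<N}a_tf_t-f(\kappa)=\frac{\beta_0^Nf(\kappa)-h}{1-\beta_0^N},\qquad h:=(1-\beta_0)\sum_{t\ge N}\beta_0^tf_t . \]
To bound $h$, put $\kappa_1=(1-\delta/20)\kappa$ and $\beta_1=1/(1+\gamma\kappa_1)$. Then
\[ \df_2(\kappa_1)\le(1-\delta/20)^{-2}q\le(1-0.9\delta)n . \]
So \eqref{eq:dom}--\eqref{eq:phi} also hold at level $\kappa_1$, and $\Lt{f(\zeta)}\le C\|\theta\|$ for $0<|\beta|\le\beta_1$. Apply Parseval's identity to \eqref{eq:gen} on the circle $|\beta|=\beta_1$. The mean of $|1-\beta|^{-2}$ over this circle is $(1-\beta_1^2)^{-1}$, so
\[ \sum_{t\ge0}\beta_1^{2t}\Lt{f_t}^2\le\frac{C\|\theta\|^2}{1-\beta_1^2}. \]
We have $1-\beta_0\le\gamma\kappa$, while $1-\beta_1$ and $1-\beta_0/\beta_1$ are at least $c\gamma\kappa$. By Cauchy--Schwarz,
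\[ \Lt h^2\le(1-\beta_0)^2\,\frac{(\beta_0/\beta_1)^{2N}}{1-(\beta_0/\beta_1)^2}\cdot\frac{C\|\theta\|^2}{1-\beta_1^2}\le Ce^{-c\gamma\kappa N}\|\theta\|^2 . \]
Combining this with Lemma~\ref{lem:long} and $\gamma\kappa N\le n$ gives
\begin{equation}\label{eq:trunc}
\E\big\|\psi(\E[\w\mid\cF])-f(\kappa)\big\|^2\le Ce^{-c\gamma\kappa N}\|\theta\|^2 .
\end{equation}
At $\zeta=\kappa$ we have $\|b\|^2=\sigma^2+\kappa^2\|(\bH+\kappa)^{-1}w^*\|_\bH^2$, so $V\|b\|^2\le R_\kappa$. Proposition~\ref{prop:key} now proves a).

b) The difference to be bounded is $\frac1M\sum_m\Xi_m$, where $\Xi_m$ is the difference in a) for node $m$ alone. For fixed $\bX_m$, it is linear in $\bY_m$. It therefore splits as $\Xi_m'+\Xi_m''$, corresponding to the signal and the noise. Apply a) with $N$ in place of $n$, once with $\sigma=0$ and once with $w^*=0$:
\[ \E\|\Xi_m'\|_\bH^2\le\frac CN\kappa^2\|(\bH+\kappa)^{-1}w^*\|_\bH^2+\varepsilon,\qquad
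\E\|\Xi_m''\|_\bH^2\le\frac CN\,\frac{\sigma^2q}N+\varepsilon . \]
By convexity, the first bound also holds for the average of the $\Xi'_m$. The $\Xi_m''$ are independent and centered, so averaging divides the second bound by $M$. Adding the two and enlarging the constants proves b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Continue \eqref{eq:amp} for all $t\ge0$. Its solution grows at most exponentially. For small $\beta\ne0$ we may thus define $\hat u=(1-\beta)\sum_t\beta^tu_t$ and $\hat r=(1-\beta)\sum_t\beta^tr_t$. The recursion becomes
\[ \hat u=\frac1{n\zeta}\bX^T\hat r,\qquad\hat r=\bY-\bX\hat u+\frac{\tr D(\zeta)}n\,\hat r . \]
Hence $\hat u=\hat w(\lambda(\zeta))$, a rational function of $\beta$. On $\cE$ it has no pole in $|\beta|\le\beta_0$, by Lemma~\ref{lem:event}. The series for $\hat u$ therefore converges on this closed disc.

Since $\psi$ is affine, \eqref{eq:gen} gives, for $|\beta|=\beta_0$,
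\[ \sum_{t\ge0}\beta^t\big(f_t-\psi(\one_\cE u_t)\big)=\frac{f(\zeta)-\psi\big(\one_\cE\hat w(\lambda(\zeta))\big)}{1-\beta}. \]
By Parseval's identity, Proposition~\ref{prop:key} and $\|b\|\le2\|\theta\|$,
\[ \sum_{t\ge0}\beta_0^{2t}\,\Lt{f_t-\psi(\one_\cE u_t)}^2\le\frac{CV\|\theta\|^2}{n(1-\beta_0^2)} . \]
Here $\beta_0=N/(N+1)$, so $\beta_0^{2t}\ge e^{-2}$ for $t<N$, and $(1-\beta_0^2)^{-1}\le N+1$. Lemma~\ref{lem:long} lets us replace $f_t$ by $\psi(\tilde w_t)$, which proves the first claim. The second follows by convexity, since $a_t\le2/N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $\theta=b=(1,0,\dots,0)$ and $\|Q\|\le1$. The expansion \eqref{eq:exp} and the identity $(1-\beta_0)\sum_t\beta_0^tF_{j,t}=\Phi_j$ at $\zeta=\kappa$ remain valid. For fixed $j$ and $n\ge2j$, Lemma~\ref{lem:chain} gives $\Lt{F_{j,t}}\le\binom tj10^{j/2}$. As $\beta_0<1$ is fixed,
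\[ \Big\|\sum_{t<n}a_tF_{j,t}-\Phi_j\Big\|_{L^2}\to0 . \]
The entries of $D$ and $b$ and all moments $\E[\Delta_{ab}\Delta_{a'b'}]$ are nonnegative. Hence all cross terms in $\E\|\Phi_j\|^2$ are nonnegative. By \eqref{eq:one}, each of the $(n)_j$ products in $\Phi_j$ has second moment at least $q^j$. So $\E\|\Phi_j\|^2\ge q^j/(n)_j\ge1$. By orthogonality, $\liminf_n\cR(\E[\w\mid\cF])\ge j_0$ for every integer $j_0$.

For the ridge estimator, (G2) applied to $\bX^T$ places the spectrum of $G/n$ in $[1-o(1),9+o(1)]$ with probability tending to one. Moreover,
\[ \frac{\lambda(\kappa,n)}n=-1+\frac{(1-\kappa)^2}{1+\kappa}. \]
For $\kappa<1$, it follows that $\|\hat w\|^2=\bY^TG(G+\lambda(\kappa,n))^{-2}\bY$ is bounded in probability.
\end{proof}

\section{PROOFS SECTION 4 (COMPARISON OF THE RISKS)}\label{app:comp}

\begin{proof}[Proof of Corollary~\ref{cor:pyth}]
Put $W_0=\w$, $W_1=\E[\w\mid\Floc]$ and $W_2=\E[\w\mid\cF]=\E[W_1\mid\cF]$. By orthogonality of conditional expectations,
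\begin{equation}\label{eq:pyth}
\cR(W_k)=\cR(W_{k+1})+\E\|W_k-W_{k+1}\|_\bH^2,\qquad k=0,1.
\end{equation}
We first bound these risks from below. Keeping only the chains of lengths $0$ and $1$ at $\zeta=\kappa$, and using \eqref{eq:one},
\[ \Lt{f(\kappa)-\psi(w^*)}^2\ge\|b-\psi(w^*)\|^2+V\|b\|^2\ge R_\kappa . \]
We may choose the constants in $\varepsilon$ so that it dominates the right side of \eqref{eq:trunc}. Since $\varepsilon\le R_\kappa/4$, we obtain
\[ \cR(W_0)\ge\cR(W_1)\ge\cR(W_2)\ge R_\kappa/4 . \]

Now take square roots in \eqref{eq:pyth}, and replace $W_1$ by $\wdrr$ and $W_2$ by $\wrr$. By Theorem~\ref{thm:ridge} and the triangle inequality, each side changes by at most $C\sqrt{R_\kappa/N}$. Both sides were at least $\sqrt{R_\kappa}/2$, so this is a relative change of $O(N^{-1/2})$. This proves the two identities. The same argument gives $\cR(\wdrr),\cR(\wrr)\ge cR_\kappa$.

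Finally,
\[ \E[\wdrr\mid\cF]-\wrr=\E[\wdrr-W_1\mid\cF]+(W_2-\wrr). \]
The last assertion follows from Jensen's inequality and both parts of Theorem~\ref{thm:ridge}.
\end{proof}

\end{document}
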